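\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\hf}{\hat{\mathbf{f}}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\ro}{r_{\mathrm{opt}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eKL}{e_{\mathrm{KL}}}
\newcommand{\eTV}{e_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Consistency for\\ Optimized Fair Score Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantees for $\mathsf{FairScoreTransformer}$, the method
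of Wei, Natesan Ramamurthy, and Calmon for adjusting predicted probabilities to
meet fairness constraints at the least cost in cross-entropy. Their main result
is that the method is consistent. It has three parts: feasibility of the output
score, optimality of that score, and optimality of the fitted dual variables. We
give a short proof of all three, with bounds at least as tight as the original
ones. The proof comes from factoring the quadratic equation that defines the
transformation. One consequence of the factorization bounds the excess
cross-entropy directly. Another reduces uniform convergence over the dual
variables to convergence of one empirical distribution function. For optimality
of the output score, we also remove two of the original assumptions, one of them
a strong convexity condition, and obtain a finite-sample bound.
\end{abstract}

\noindent\textbf{Keywords:} algorithmic fairness, post-processing,
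cross-entropy, plug-in estimation, consistency

\section{Introduction}\label{sec:intro}

In many uses of a classifier, what is passed to the decision-maker is a predicted
probability, or \emph{score}, and it is the score that is required to be fair.
\citet{wei2021} pose this requirement as the minimization of cross-entropy under
bounds on the differences between group-wise mean scores. The solution is an
explicit function of the true conditional probability of the outcome and of a few
Lagrange multipliers. Their method, $\mathsf{FairScoreTransformer}$ (FST),
estimates the former with any classifier and the latter by solving an empirical
dual problem.

The main theoretical result of \citet[Section~5.2]{wei2021} is that FST is
consistent. It consists of three theorems:
\begin{enumerate}
\item \emph{Primal feasibility}: the output violates the population fairness
constraints by at most an explicit amount, with high probability.
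\item \emph{Primal optimality}: the cross-entropy of the output converges in
probability to the constrained minimum.
\item \emph{Dual optimality}: the fitted multipliers are optimal for the
population dual up to an explicit gap, with high probability.
\end{enumerate}
The original proofs use twenty lemmas. The first and third theorems each need a
Rademacher complexity bound over a ball of multipliers. The second is the
hardest. It is deduced from the third by seven further lemmas, which compare the
output with the optimal score one estimated ingredient at a time. This route
needs a strong convexity assumption and convergence of the score distribution in
total variation, and it gives no rate. The authors raise the possibility that
strong convexity is unnecessary.

We prove all three theorems from two properties of the transformation. The first
says that using a wrong input score increases the Lagrangian by at most the
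Kullback--Leibler (KL) error of that input. This bounds the excess cross-entropy
in a few lines, with no need to show that the multipliers or the scores converge.
The second says that, within a protected group, thresholding the output selects
an interval of input scores. All sampling error in the dual problem is then
controlled by one Kolmogorov--Smirnov statistic, however large the multipliers
are. The resulting argument
\begin{itemize}
\item consists of two propositions, two lemmas, and three short deductions;
\item gives primal optimality with a finite-sample bound, without the strong
convexity and total variation assumptions (Theorem~\ref{thm:opt});
\item implies the original finite-sample bounds, constants included
(Theorems~\ref{thm:feas} and~\ref{thm:dual}, Section~\ref{sec:compare}).
\end{itemize}
No result of \citet{wei2021} is assumed. We use the inequalities of Pinsker,
Chernoff, McDiarmid, and Dvoretzky--Kiefer--Wolfowitz (DKW), and state each
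before applying it.

Section~\ref{sec:prob} recalls the problem and the method.
Section~\ref{sec:char} gives the deterministic properties of the transformed
score. Section~\ref{sec:cons} states and proves the guarantees, and
Section~\ref{sec:concl} discusses their scope. The propositions and lemmas are
proved in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

The closest work is that of \citet{wei2021}, and we know of no other proof of
their theorems. The formulation, the closed-form transformation, and the
derivative of the dual objective are theirs. We also follow them in separating
sampling error from plug-in error, and in treating group frequencies with a
Chernoff bound. The threshold identity in Proposition~\ref{prop:point}(c) appears
in their Appendix~A.1.3, where it serves to compare FST with fair binary
classifiers. They do not use it for consistency.

\citet{alghamdi2022} extend the formulation to several classes and other
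divergences. Their population guarantee concerns the dual value for a fixed base
classifier that is bounded away from the boundary of the simplex.
\citet{denis2021}, \citet{xian2024}, and \citet{chzhen2025} analyze plug-in
post-processing for risks that are linear in a possibly randomized classifier.
Reading both risk and constraint violation off the first-order condition of the
dual is a known technique there \citep[e.g.,][Lemma~3.4]{chzhen2025}, and we use
it too. The additional obstacle for FST is that cross-entropy is unbounded, while
scores may approach or equal $0$ and $1$.

The idea that removes this obstacle comes from information theory.
\citet{barron1988} showed that an investor who optimizes log-wealth under the
wrong distribution loses at most a KL divergence.
Proposition~\ref{prop:point}(b) is a Lagrangian version of their bound and is
proved in the same way. It is also related to the four points property of
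\citet{csiszar1984}. Finally, bounding integration error by the discrepancy over
intervals is the classical idea behind Koksma's inequality, and the DKW
inequality has been applied to other fair post-processing methods, for example by
\citet{chzhen2020}.

\section{Problem Formulation}\label{sec:prob}

We use the setting of \citet[Section~5]{wei2021}. The features $X$ include a
protected attribute $A$ with values in a set $\cA$ of finite size $K\ge2$. The
outcome is $Y\in\{0,1\}$, and $r(x)=\Pr(Y=1\mid X=x)$. A score is a measurable
function of $X$ with values in $[0,1]$. Logarithms are natural and $0\log0=0$.

\subsection{Utility and Fairness Measures}

Let $H_b(p,q)=-p\log q-(1-p)\log(1-q)$ and $\KL(p\|q)=H_b(p,q)-H_b(p,p)$. The
loss of a score $u$ is $R(u)=\E[H_b(r(X),u(X))]$. Its disparities are
\[
\Gamma_{a,y}(u)=\E[u(X)\mid A=a,Y=y]-\E[u(X)\mid Y=y],\qquad a\in\cA .
\]
For \emph{generalized equalized odds} (GEO), $y$ ranges over $\{0,1\}$. For
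\emph{mean score parity} (MSP), $y$ takes a single dummy value $\bullet$, and
$\{Y=\bullet\}$ is the sure event. The index $l=(a,y)$ thus takes $L=2K$ values
for GEO and $L=K$ values for MSP. Given a tolerance $\epsilon>0$, the primal
problem is
\begin{equation}\label{eq:primal}
\min_u\; R(u)\quad\text{subject to}\quad\norm{\Gamma(u)}_\infty\le\epsilon .
\end{equation}

The map $\Gamma$ is linear and vanishes on constants. To write it as an
expectation, let $p_{a,y}=\Pr(A=a,Y=y)$ and $p_y=\Pr(Y=y)$, and define for
$(b,s)\in\cA\times[0,1]$
\begin{equation}\label{eq:f}
f_{a,y}(b,s)=c_{a,y}(b)\,w_y(s),\qquad
c_{a,y}(b)=\frac{\mathbf 1(b=a)}{p_{a,y}}-\frac1{p_y},
\end{equation}
where $w_0(s)=1-s$, $w_1(s)=s$, and $w_\bullet(s)=1$. Since
$w_y(r(X))=\Pr(Y=y\mid X)$, the vector $\bff=(f_l)$ satisfies
$\Gamma(u)=\E[\bff(A,r(X))\,u(X)]$.

\subsection{The FairScoreTransformer Procedure}

For $\mu\in\mathbb R$ and $s\in[0,1]$, let $r^*(0;s)=s$ and
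\begin{align}
r^*(\mu;s)&=\frac{1+\mu-\sqrt{(1+\mu)^2-4s\mu}}{2\mu}\qquad(\mu\ne0),
\label{eq:rstar}\\
g(\mu;s)&=-H_b\bigl(s,r^*(\mu;s)\bigr)-\mu\,r^*(\mu;s).\notag
\end{align}
FST starts from a score $\hat r$ that estimates $r$, positive estimates
$\hat p_{a,y}$ and $\hat p_y$, and fitting points $x_1,\dots,x_n$ with attributes
$a_1,\dots,a_n$. Substituting $\hat p$ for $p$ in \eqref{eq:f} defines $\hat c$
and $\hf$.

Three distributions on $\cA\times[0,1]$ will appear: the law $P$ of $(A,r(X))$,
the law $\hat P$ of $(A,\hat r(X))$, and the empirical law $\hat P_n$ of the
points $(a_i,\hat r(x_i))$. Laws and expectations involving $X$ refer to a fresh
draw, with all estimates held fixed. We write $Q[h]$ for the integral of $h$ under
$Q$, and $s$ for the second coordinate. The population and empirical dual
objectives on $\mathbb R^L$ are
\[
J(\lambda)=P\bigl[g(\lambda^T\bff;s)\bigr]+\epsilon\norm\lambda_1,\qquad
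\hat J(\lambda)=\hat P_n\bigl[g(\lambda^T\hf;s)\bigr]+\epsilon\norm\lambda_1 .
\]
Let $\lambda^*$ and $\hl$ be arbitrary minimizers of $J$ and $\hat J$, and put
$q_\lambda(a,s)=r^*(\lambda^T\hf(a,s);s)$. The output of FST and its population
counterpart are
\[
r'(X)=q_{\hl}\bigl(A,\hat r(X)\bigr),\qquad
\ro(X)=r^*\bigl(\lambda^{*T}\bff(A,r(X));r(X)\bigr).
\]

\section{Characterization of the Transformed Score}\label{sec:char}

The number $q=r^*(\mu;s)$ solves $\mu q^2-(1+\mu)q+s=0$. This equation can be
factored in two ways:
\begin{equation}\label{eq:factor}
s=\alpha q,\qquad 1-s=\beta(1-q),\qquad\text{where}\quad
\alpha=1+\mu(1-q),\quad\beta=1-\mu q .
\end{equation}
Both $\alpha$ and $\beta$ turn out to be non-negative, and this leads to all the
properties of the transformation that we need.

\begin{proposition}\label{prop:point}
Let $\mu\in\mathbb R$, $s\in[0,1]$, and $q=r^*(\mu;s)$.
\begin{enumerate}
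\item[(a)] We have $0\le q\le1$, $\mu q\le1$, and $2\mu q\le1+\mu$.
\item[(b)] For all $p,u\in[0,1]$,
\begin{equation}\label{eq:key}
H_b(p,q)+\mu q\;\le\;H_b(p,u)+\mu u+\KL(p\|s).
\end{equation}
\item[(c)] For $0<t<1$, we have $q>t$ if and only if $s>t+\mu t(1-t)$.
\item[(d)] We have $g(\mu;s)=\max_{u\in[0,1]}\{-H_b(s,u)-\mu u\}$ and
$\partial g(\mu;s)/\partial\mu=-q$.
\end{enumerate}
\end{proposition}

Parts (b) and (c) are the two properties described in Section~\ref{sec:intro}. In
\eqref{eq:key}, $p$ stands for the true probability, $s$ for its estimate, and
$u$ for a competing score. The next proposition records the optimality conditions
of the two dual problems.

\begin{proposition}\label{prop:kkt}
For every $\epsilon>0$, both $\hat J$ and $J$ attain their minima, and all
minimizers satisfy
\begin{align}
\norm{\hat P_n[\hf q_{\hl}]}_\infty&\le\epsilon,&
\hl^T\hat P_n[\hf q_{\hl}]&=\epsilon\norm{\hl}_1\le1,\label{eq:kktEmp}\\
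\norm{\Gamma(\ro)}_\infty&\le\epsilon,&
\lambda^{*T}\Gamma(\ro)&=\epsilon\norm{\lambda^*}_1\le1.\label{eq:kktPop}
\end{align}
Furthermore, for every score $u$,
\begin{equation}\label{eq:weak}
-J(\lambda^*)=R(\ro)\le
R(u)+\frac1\epsilon\max\bigl\{\norm{\Gamma(u)}_\infty-\epsilon,\,0\bigr\}.
\end{equation}
In particular, $\ro$ solves \eqref{eq:primal} and $R(\ro)\le\log2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{sec:proofs:char}.

\section{Consistency and Finite-Sample Guarantees}\label{sec:cons}

This section lists the assumptions, states the three guarantees, checks that they
contain the original ones, and then proves them.

\subsection{Assumptions}

We have already required that $X$ include $A$ and that $\epsilon>0$. The
remaining assumptions concern the data.

\begin{assumption}\label{ass:split}
The estimates $\hat r$ and $\hat p$ are computed from an i.i.d.\ sample of size
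$m$. The $n$ fitting points are i.i.d.\ copies of $X$, independent of these
estimates.
\end{assumption}

\begin{assumption}\label{ass:eta}
For some $\eta>0$, every $p_{a,y}$ is at least $\eta$. The estimates
$\hat p_{a,y}$ and $\hat p_y$ are empirical frequencies, raised to $\eta$ and
$K\eta$ respectively if they fall below these values.
\end{assumption}

\citet{wei2021} assume that the frequencies $\hat p_{a,y}$ are at least $\eta$,
and suggest truncation to ensure it. When the raw frequencies meet their
assumption, neither of our floors is active. Note that $K\eta\le p_y\le1$. Hence
$\hat p_\bullet=1$, and $M=1/\eta-1$ is at least $1$.

We make no assumption on the quality of $\hat r$. It enters the bounds through
the random variables
\begin{gather*}
e_1=\E|\hat r(X)-r(X)|,\qquad \eKL=\E\bigl[\KL(r(X)\|\hat r(X))\bigr],\\
\eTV=\sum_{a\in\cA}\Pr(A=a)\,
\sup_B\bigl|\Pr(\hat r(X)\in B\mid A=a)-\Pr(r(X)\in B\mid A=a)\bigr|,
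\end{gather*}
where $B$ ranges over Borel subsets of $[0,1]$.

\subsection{Results}

Let $\chi=0$ for MSP and $\chi=1$ for GEO, so that $N=L+2\chi$ probabilities are
estimated. Fix $\delta,\delta'\in(0,1)$ and suppose that
$m>(2/\eta)\log(2N/\delta')$. Define
\begin{gather*}
\zeta=\frac{M}{\sqrt n}\Bigl(6+\sqrt{2\log(1/\delta)}\Bigr),\qquad
\psi(p)=\frac{\sqrt{2\log(2N/\delta')}}{\sqrt{mp}-\sqrt{2\log(2N/\delta')}},\\
\rho_{a,y}=\psi(p_{a,y})+\chi\,\psi(p_y),\qquad
\xi_l=\zeta+\rho_l+\chi Me_1,
\end{gather*}
and let $\rho=\max_l\rho_l$ and $\xi=\max_l\xi_l$. Under
Assumptions~\ref{ass:split} and~\ref{ass:eta}, there is one event $\cE$, of
probability at least $1-\delta-\delta'$, for which the following three theorems
hold.

\begin{theorem}[Primal feasibility]\label{thm:feas}
On $\cE$, we have $|\Gamma_l(r')|\le\epsilon+\xi_l$ for every $l$.
\end{theorem}

\begin{theorem}[Primal optimality]\label{thm:opt}
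On $\cE$,
\[
-\frac\xi\epsilon\;\le\;R(r')-R(\ro)\;\le\;\eKL+\frac\xi\epsilon .
\]
Consequently, if $m,n\to\infty$ and $\eKL\to0$ in probability, then
$R(r')\to R(\ro)$ in probability.
\end{theorem}

\begin{theorem}[Dual optimality]\label{thm:dual}
On $\cE$,
\[
J(\hl)-J(\lambda^*)\le\frac4{3\epsilon}\bigl(\zeta+\rho+M\eTV\bigr).
\]
\end{theorem}

\subsection{Comparison with the Original Statements}\label{sec:compare}

\citet{wei2021} assume bounds $e_1\le E_{L_1}$ and $\eTV\le E_{\mathrm{TV}}$, each
valid with probability at least $1-\delta''$. Substituting either one into our
bounds adds $\delta''$ to the failure probability, as it does in theirs. Their
three theorems then follow.
\begin{enumerate}
\item Their feasibility bound is that of Theorem~\ref{thm:feas} with $E_{L_1}$ in
place of $e_1$ and
\[
\frac M{\sqrt n}\Bigl(\frac{4M\log2}{\epsilon}\sqrt{2\log(2L)}+2
+\sqrt{2\log(2L/\delta)}\Bigr)
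\]
in place of $\zeta$. For $\epsilon\le1$ this exceeds $\zeta$, because $M\ge1$,
$L\ge2$, and $4(\log2)\sqrt{2\log4}>4$. For $\epsilon>1$ their bound holds
trivially, as $|\Gamma_l|\le1$. The sampling term thus improves from order
$M^2\epsilon^{-1}\sqrt{(\log L)/n}$ to order $M/\sqrt n$.

\item Their primal optimality theorem is the last sentence of
Theorem~\ref{thm:opt} with two more hypotheses: convergence of $\eTV$ to zero and
strong convexity (their Assumptions~4 and~9).

\item Their bound on the dual gap is
\[
2(\log2)\Bigl(1+\frac M\epsilon\Bigr)
\biggl(\frac{4\sqrt{2\log(2L)}+\sqrt{2\log(2/\delta)}}{\sqrt n}
+E_{\mathrm{TV}}\biggr)+\frac{2\log2}\epsilon\sum_p\psi(p),
\]
where the sum is over the $N$ estimated probabilities. Theorem~\ref{thm:dual}
implies it term by term, since $4/3<2\log2$, $6<4\sqrt{2\log4}$, and
$\rho\le\sum_p\psi(p)$.
\end{enumerate}

Our argument also avoids a step in the original that needs correction.
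\citet[Section~5.4.1]{wei2021} place both $\lambda^*$ and $\hl$ in the $\ell_1$
ball of radius $(\log2)/\epsilon$, on the ground that constant scores are exactly
fair. This is true for the population constraints, but need not be true for the
empirical ones. For example, take MSP with two groups, both estimated to have
probability $1/2$, and $\epsilon<1$. Suppose that every fitting point is in the
first group and has $\hat r=1$. By \eqref{eq:kktEmp}, their common output
$q=r^*(\mu;1)$ is at most $\epsilon$. Then \eqref{eq:factor} forces $\mu q=1$, so
$\norm{\hl}_1=1/\epsilon$. The radius in \eqref{eq:kktEmp} is therefore sharp.
The comparison above shows that the published theorems are nevertheless correct.

\subsection{Proofs of the Theorems}

Let $\cU$ be the set of functions $v:\cA\times[0,1]\to[0,1]$ such that
$\{s:v(a,s)>t\}$ is an interval, possibly empty, for all $a\in\cA$ and
$t\in(0,1)$. It contains the constant $1$. Moreover,
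\begin{equation}\label{eq:inU}
q_\lambda\in\cU\quad\text{for every }\lambda\in\mathbb R^L .
\end{equation}
Indeed, $\mu=\lambda^T\hf(a,s)$ is affine in $s$, so by
Proposition~\ref{prop:point}(c) the condition $q_\lambda(a,s)>t$ is an affine
inequality in $s$. For distributions $Q,Q'$ on $\cA\times[0,1]$ and scores $u$,
define
\[
d(Q,Q')=\sup_{v\in\cU}\norm{Q[\hf v]-Q'[\hf v]}_\infty,\qquad
\hat\Gamma(u)=\E\bigl[\hf(A,\hat r(X))\,u(X)\bigr].
\]
The next two lemmas, proved in Appendix~\ref{sec:proofs:cons}, contain all the
probabilistic estimates.

\begin{lemma}\label{lem:sample}
We have $d(P,\hat P)\le M\eTV$. With probability at least $1-\delta$, we also
have $d(\hat P,\hat P_n)\le\zeta$.
\end{lemma}

\begin{lemma}\label{lem:plug}
With probability at least $1-\delta'$, for all $l$ and all scores $u$,
\[
P\bigl[|\hat f_l-f_l|\bigr]\le\rho_l,\qquad
|\hat\Gamma_l(u)-\Gamma_l(u)|\le\rho_l+\chi Me_1 .
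\]
\end{lemma}

Let $\cE$ be the event on which both conclusions hold. We work on $\cE$ from now
on. Since $\hat\Gamma(r')=\hat P[\hf q_{\hl}]$, Lemma~\ref{lem:sample} and
\eqref{eq:inU} show that $\hat\Gamma(r')$ is within $\zeta$ of
$\hat P_n[\hf q_{\hl}]$ in each coordinate. Hence \eqref{eq:kktEmp} gives
\begin{equation}\label{eq:transfer}
\norm{\hat\Gamma(r')}_\infty\le\epsilon+\zeta,\qquad
\hl^T\hat\Gamma(r')\ge(\epsilon-\zeta)\norm{\hl}_1 .
\end{equation}

\subsubsection{Primal Feasibility (Theorem~\ref{thm:feas})}

\begin{proof}
By Lemma~\ref{lem:plug} and \eqref{eq:transfer},
$|\Gamma_l(r')|\le|\hat\Gamma_l(r')|+\rho_l+\chi Me_1\le\epsilon+\xi_l$.
\end{proof}

\subsubsection{Primal Optimality (Theorem~\ref{thm:opt})}

\begin{proof}
The lower bound follows from \eqref{eq:weak} with $u=r'$ and
Theorem~\ref{thm:feas}. For the upper bound, apply \eqref{eq:key} with $p=r(X)$,
$s=\hat r(X)$, $\mu=\hl^T\hf(A,\hat r(X))$, and $u=\ro(X)$, so that $q=r'(X)$.
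Taking expectations,
\begin{align*}
R(r')-R(\ro)&\le\eKL+\hl^T\hat\Gamma(\ro)-\hl^T\hat\Gamma(r')\\
&\le\eKL+(\epsilon+\rho+\chi Me_1)\norm{\hl}_1-(\epsilon-\zeta)\norm{\hl}_1\\
&=\eKL+\xi\norm{\hl}_1\;\le\;\eKL+\xi/\epsilon .
\end{align*}
The second line uses \eqref{eq:kktPop}, Lemma~\ref{lem:plug}, and
\eqref{eq:transfer}. The last step uses \eqref{eq:kktEmp}.

For the limit, Pinsker's inequality $\KL(p\|s)\ge2(p-s)^2$ and Jensen's
inequality give $e_1\le\sqrt{\eKL/2}$. For fixed $\delta$ and $\delta'$, both
bounds therefore tend to zero in probability. The claim follows because $\delta$
and $\delta'$ can be taken arbitrarily small.
\end{proof}

\subsubsection{Dual Optimality (Theorem~\ref{thm:dual})}

\begin{proof}
Put $\omega=\zeta+\rho+M\eTV$ and $t=\omega/\epsilon$. By
Lemma~\ref{lem:sample}, $d(P,\hat P_n)\le\omega-\rho$. Integrating the derivative
in Proposition~\ref{prop:point}(d) along the segment from $0$ to $\lambda$ gives
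\[
(J-\hat J)(\lambda)-(J-\hat J)(0)
=P\bigl[g(\lambda^T\bff;s)-g(\lambda^T\hf;s)\bigr]
-\int_0^1\lambda^T(P-\hat P_n)[\hf q_{\theta\lambda}]\,d\theta .
\]
The first term is at most $\rho\norm\lambda_1$ in absolute value, by
Lemma~\ref{lem:plug} and because $g$ is $1$-Lipschitz in $\mu$. By
\eqref{eq:inU}, the second is at most $(\omega-\rho)\norm\lambda_1$ in absolute
value. Since $\hat J(\hl)\le\hat J(\lambda)$ for all $\lambda$, it follows that
\begin{equation}\label{eq:dualgap}
J(\hl)\le\omega\norm{\hl}_1+
\min_\lambda\bigl\{J(\lambda)+\omega\norm\lambda_1\bigr\}.
\end{equation}
Choosing $\lambda=\lambda^*$ already bounds the gap by $2t$. The rest of the
proof only lowers the constant to $4/3$. Let $\tau=\min\{t,1\}$.

For the first term in \eqref{eq:dualgap}, note that
$\norm{\hat P_n[\hf]}_\infty\le\omega$, because $P[\bff]=0$ and $1\in\cU$. The
inequality $2\mu q\le1+\mu$ and \eqref{eq:kktEmp} then give
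$2\epsilon\norm{\hl}_1\le1+\omega\norm{\hl}_1$. Together with
$\epsilon\norm{\hl}_1\le1$, this yields $\omega\norm{\hl}_1\le t/(2-\tau)$.

By Proposition~\ref{prop:kkt} at tolerance $\epsilon+\omega$, the minimum in
\eqref{eq:dualgap} equals $-R(u)$ for a score $u$ with
$\norm{\Gamma(u)}_\infty\le(1+t)\epsilon$. The score $\tilde u=(u+t/2)/(1+t)$ is
feasible for \eqref{eq:primal}. It satisfies $\tilde u\ge\kappa u$ and
$1-\tilde u\ge\kappa(1-u)$ with $\kappa=(2+t)/(2+2t)$. Therefore
\[
-J(\lambda^*)\le R(\tilde u)\le R(u)+\log(1/\kappa)\le R(u)+\frac t{2+t}.
\]
Substituting both estimates into \eqref{eq:dualgap},
\[
J(\hl)-J(\lambda^*)\le\frac t{2-\tau}+\frac t{2+\tau}
=\frac{4t}{4-\tau^2}\le\frac{4t}3 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

We derived the consistency of FST from the factorization \eqref{eq:factor}, the
first-order conditions of the dual, and one-dimensional concentration. The output
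is asymptotically fair and optimal whenever the base classifier is consistent in
KL divergence. This holds even if the dual solution is not unique or the scores
take the values $0$ and $1$. The condition on the base classifier cannot be
weakened in general. For $\epsilon\ge M$, the point $\lambda=0$ minimizes both
duals, and then $R(r')-R(\ro)$ equals $\eKL$.

Like the original theorems, ours assume that $A$ is available at test time.
Propositions~\ref{prop:point} and~\ref{prop:kkt} need only bounded constraint
functions, but \eqref{eq:inU} relies on the form \eqref{eq:f}. If $A$ must be
inferred from the features, Lemma~\ref{lem:sample} would have to be replaced by a
multivariate uniform convergence bound, and Lemma~\ref{lem:plug} would have to
account for the error of that inference.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:char}}\label{sec:proofs:char}

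\subsubsection{Proof of Proposition~\ref{prop:point}}

\begin{proof}
(a) Let $\sigma$ be the square root in \eqref{eq:rstar}. From
$\sigma^2=(1-s)(1+\mu)^2+s(1-\mu)^2$ we get
$\bigl|1-|\mu|\bigr|\le\sigma\le1+|\mu|$. By definition, $\mu(2q-1)=1-\sigma$.
This gives $2\mu q\le1+\mu$, and also $|2q-1|\le1$ (for $\mu=0$, recall that
$q=s$). It further shows that
\[
\alpha=\tfrac12(1+\mu+\sigma)\ge0,\qquad\beta=\tfrac12(1-\mu+\sigma)\ge0 .
\]
The last inequality says that $\mu q\le1$.

(b) We may assume that the right-hand side of \eqref{eq:key} is finite. If $p>0$,
then $u,s>0$, so $q>0$ and $s/q=\alpha$ by \eqref{eq:factor}. Likewise, if $p<1$,
then $u,s,q<1$ and $(1-s)/(1-q)=\beta$. Using $\log z\le z-1$,
\begin{align*}
H_b(p,q)-H_b(p,u)-\KL(p\|s)
&=p\log\frac{\alpha u}{p}+(1-p)\log\frac{\beta(1-u)}{1-p}\\
&\le\alpha u+\beta(1-u)-1=\mu(u-q).
\end{align*}
If $p\in\{0,1\}$, the term of weight zero is omitted, and the inequality remains
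valid because $\alpha,\beta\ge0$.

(c) Since $s=q+\mu q(1-q)$,
\[
s-t-\mu t(1-t)=(q-t)\bigl(1+\mu(1-q-t)\bigr)
=(q-t)\bigl((1-t)\alpha+t\beta\bigr).
\]
The last factor is positive, because $\alpha$ and $\beta$ are non-negative and,
by \eqref{eq:factor}, not both zero.

(d) The first claim is (b) with $p=s$. Writing $q_h=r^*(\mu+h;s)$, it implies
\[
-hq\le g(\mu+h;s)-g(\mu;s)\le-hq_h .
\]
It remains to see that $r^*$ is continuous in $\mu$. This is clear for $\mu\ne0$,
and at $\mu=0$ it follows from $|r^*(\mu;s)-s|=|\mu|\,q(1-q)\le|\mu|$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:kkt}}

\begin{proof}
Let $C$ bound the absolute values of all entries of $\bff$ and $\hf$, and choose
a constant $u_0\in(0,1/2]$ with $Cu_0<\epsilon$. Proposition~\ref{prop:point}(d)
gives $g(\mu;s)\ge\log u_0-|\mu|u_0$. Both dual objectives are thus at least
$\log u_0+(\epsilon-Cu_0)\norm\lambda_1$. Being continuous, they attain their
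minima.

By Proposition~\ref{prop:point}(d), the first term of $\hat J$ has gradient
$-\hat P_n[\hf q_\lambda]$. At a minimizer, the $l$th entry of
$\hat P_n[\hf q_{\hl}]$ therefore lies in $[-\epsilon,\epsilon]$, and equals
$\epsilon\operatorname{sign}(\hl_l)$ if $\hl_l\ne0$. Also,
$\hl^T\hat P_n[\hf q_{\hl}]$ is an average of products $\mu q\le1$. This proves
\eqref{eq:kktEmp}. The same argument proves \eqref{eq:kktPop}, with
differentiation under $P$ justified by bounded convergence.

By the definition of $g$ and \eqref{eq:kktPop},
\[
J(\lambda^*)=-R(\ro)-\lambda^{*T}\Gamma(\ro)+\epsilon\norm{\lambda^*}_1=-R(\ro).
\]
Finally, take expectations in \eqref{eq:key} with $p=s=r(X)$ and
$\mu=\lambda^{*T}\bff(A,r(X))$. This gives
\[
R(\ro)\le R(u)+\lambda^{*T}\bigl(\Gamma(u)-\Gamma(\ro)\bigr)
\le R(u)+\norm{\lambda^*}_1\bigl(\norm{\Gamma(u)}_\infty-\epsilon\bigr),
\]
and \eqref{eq:weak} follows from $\norm{\lambda^*}_1\le1/\epsilon$. The choice
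$u=1/2$ gives $R(\ro)\le\log2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cons}}\label{sec:proofs:cons}

We use three classical inequalities.
\begin{itemize}
\item \emph{DKW} \citep{dkw1956,massart1990}. If $F_n$ is the empirical
distribution function of $n$ i.i.d.\ real variables with distribution function
$F$, then $\Pr(\norm{F_n-F}_\infty>z)\le2e^{-2nz^2}$ for $z>0$. Integrating over
$z$ gives $\E\norm{F_n-F}_\infty\le\sqrt{\pi/(2n)}$.
\item \emph{McDiarmid} \citep[see][]{mcdiarmid1998}. If a function $\Phi$ of $n$
independent variables changes by at most $c$ when any one of them is changed,
then $\Phi\le\E\Phi+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least
$1-\delta$.
\item \emph{Chernoff} \citep[see][]{mcdiarmid1998}. If $\bar p$ is the frequency
in $m$ independent trials of an event of probability $p$, then for $z>0$,
\[
\Pr\bigl(\bar p\le(1-z)p\bigr)\le e^{-mpz^2/2},\qquad
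\Pr\bigl(\bar p\ge(1+z)p\bigr)\le e^{-mpz^2/(2+z)} .
\]
\end{itemize}
By Assumption~\ref{ass:eta}, both $1/\hat p_{a,y}$ and $1/\hat p_y$ lie in
$[1,1/\eta]$, and $K/\hat p_y\le1/\eta$. Hence
\begin{equation}\label{eq:coef}
|\hat c_{a,y}(a)|\le M,\qquad
\sum_{b\ne a}|\hat c_{a,y}(b)|=\frac K{\hat p_y}-\frac1{\hat p_y}\le M .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
For $v\in\cU$ and $b\in\cA$, write
\[
w_y(s)\,v(b,s)=\int_0^1\!\!\int_0^1
\mathbf 1\bigl(w_y(s)>t',\;v(b,s)>t\bigr)\,dt\,dt' .
\]
As a function of $s$, the integrand is the indicator of an intersection of two
intervals, which is an interval. With $I$ ranging over intervals, it follows that
\begin{equation}\label{eq:interval}
d(Q,Q')\le\max_l\sum_{b\in\cA}|\hat c_l(b)|\,
\sup_I\bigl|(Q-Q')(\{b\}\times I)\bigr| .
\end{equation}
For $(Q,Q')=(P,\hat P)$, the suprema sum to at most $\eTV$, and
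$|\hat c_l(b)|\le M$ by \eqref{eq:coef}. This proves the first claim.

For the second, condition on $\hat r$ and $\hat p$, and label the groups
$1,\dots,K$. The injection $(b,s)\mapsto2b+s$ maps each set $\{b\}\times I$ to an
interval of the real line. Let $F$ and $F_n$ be the distribution functions of the
images of $\hat P$ and $\hat P_n$. Each supremum in \eqref{eq:interval} is then at
most $2\norm{F_n-F}_\infty$, and $\sum_b|\hat c_l(b)|\le2M$ by \eqref{eq:coef}.
By the DKW inequality, the mean of $d(\hat P,\hat P_n)$ over the fitting points is
at most $4M\sqrt{\pi/(2n)}<6M/\sqrt n$.\footnote{The supremum defining $d$ is
measurable. Writing $v=\int_0^1\mathbf 1(v>t)\,dt$ restricts it to indicators of
one interval per group, and taking pointwise limits restricts it to intervals with
rational endpoints.} Changing one fitting point changes $d(\hat P,\hat P_n)$ by at
most $2M/n$, so McDiarmid's inequality gives the claim.
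\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:plug}}

\begin{proof}
Let $p$ be one of the $N$ estimated probabilities, with raw frequency $\bar p$,
and put $z=\sqrt{2\log(2N/\delta')/(mp)}$. The condition on $m$ gives $z<1$.
Apply the Chernoff bound for the lower tail at $z$ and for the upper tail at
$z'=z/(1-z)$, noting that
\[
\frac{(z')^2}{2+z'}=\frac{z^2}{(1-z)(2-z)}\ge\frac{z^2}2 .
\]
Except with probability $\delta'/N$, we obtain $(1-z)p\le\bar p\le p/(1-z)$. The
floor in Assumption~\ref{ass:eta} is at most $p$, so $\hat p$ lies in the same
interval. Thus $|p/\hat p-1|\le z/(1-z)=\psi(p)$. By a union bound, this holds for
all $N$ probabilities with probability at least $1-\delta'$.

Since $\E[\mathbf 1(A=a)\,w_y(r(X))]=p_{a,y}$ and $\E[w_y(r(X))]=p_y$, we then
have
\[
P\bigl[|\hat f_{a,y}-f_{a,y}|\bigr]
\le\Bigl|\frac{p_{a,y}}{\hat p_{a,y}}-1\Bigr|
+\Bigl|\frac{p_y}{\hat p_y}-1\Bigr|\le\rho_{a,y},
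\]
where the second term vanishes for MSP. Lastly, $\hat f_l$ is $\chi M$-Lipschitz
in $s$ by \eqref{eq:coef}. For any score $u$, therefore,
\[
|\hat\Gamma_l(u)-\Gamma_l(u)|
\le\E\bigl|\hat f_l(A,\hat r(X))-\hat f_l(A,r(X))\bigr|
+P\bigl[|\hat f_l-f_l|\bigr]\le\chi Me_1+\rho_l .\qedhere
\]
\end{proof}

\end{document}
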